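\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\E{\mathcal E}\def\D{\mathcal D}\def\F{\mathcal F}\def\N{\mathcal N}\def\R{\mathcal R}
\def\ga{\gamma}\def\eps{\varepsilon}\def\om{\omega}
\DeclareMathOperator{\ind}{ind}\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{The Laplacian of Planar Fractal Gaussian Networks:\\ A Weyl law governed by the opposite chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fractal Gaussian Network (FGN) is a random geometric graph whose vertices are sampled from a Gaussian Multiplicative Chaos $M^\ga$. We study its Laplacian in the plane, for every $\ga\in(0,2)$, when the underlying field is generated by a smooth, compactly supported kernel. Let $n$ be the size parameter and $\sigma=n^{-1/\kappa+o(1)}$ the connection radius, with $\kappa\ge2$. We compute the growth exponent of the eigenvalue counting function at all polynomial energies, off one critical line. Our main result is a Weyl law on an explicit range of energies, which is non-empty when $\kappa>2+3\ga^2/2$. After a deterministic normalization, which we identify up to a subpolynomial factor, the counting function is asymptotically linear, and its slope is the total mass of the \emph{opposite} chaos $M^{-\ga}$. On average, the eigenvectors equidistribute according to $M^{-\ga}$, which is singular with respect to the distribution of the vertices. For $\kappa>(2+\ga)^2/2$ the graph is connected, its spectral gap is $n\sigma^{4+\ga^2+o(1)}$, and the spectrum of its random walk has an anomalous exponent with a transition at $\ga=1$. At the original scaling $\kappa=2$, every Laplacian eigenvalue of a finite graph occurs with multiplicity $n^{1-\ga^2/16+o(1)}$.
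\end{abstract}

\section{Network Spectra and Fractality}

\textbf{Spectra of geometric networks.} The graph Laplacian is the standard tool for reading latent geometry from combinatorial data. Suppose that $n$ points are drawn from a smooth positive density $p$ and joined at distances of order $\sigma$. When the degrees are large enough, the low eigenvalues approximate, after scaling, those of $-p^{-1}\nabla\cdot(p^2\nabla)$ \cite{GGHS}. At a fixed radius, stability results hold for more general measures \cite{Div}. When the radius shrinks and the sampling measure is multifractal, there is no density from which to form this operator.

The Fractal Gaussian Network (FGN) of Ghosh, Balasubramanian and Yang \cite{GBY} is a natural model of this situation. Its vertices are sampled from a Gaussian Multiplicative Chaos (GMC) $M^\ga$, and in the plane its fractality parameter is $\nu=\ga^2/2$. Their simulations of the Laplacian spectrum show tall peaks over an irregular background, which they interpret as a multi-scale structure. Edge counts, degrees and inference on $\nu$ have since been studied by Cai \cite{Cai}. To our knowledge, the spectrum has not been analyzed rigorously.

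\textbf{Spectra in log-correlated media.} Berestycki and Wong \cite{BW} proved a Weyl law for Liouville Brownian motion, with leading coefficient proportional to the mass of $M^\ga$. There the chaos is only a speed measure, and the Dirichlet form is Euclidean. In the FGN an edge needs two vertices, so the Dirichlet form is random as well. Its conductivity is formally $e^{2\ga X}$, where $X$ is the underlying field.

Lattice conductivities of this kind were studied by Biskup, Ding and Goswami \cite{BDG}. They proved that resistances are subpolynomial and computed the exponent of the expected exit time, in agreement with predictions from physics \cite{CL}. Ding and Wang \cite{DW} proved tightness of the walk at high temperature, and Armstrong, Bou-Rabee and Kuusi \cite{ABK} obtained an anomalous scaling limit for a Brownian particle in a log-correlated potential. For motion in a potential, the reversible measure is proportional to the conductivity. For the Laplacian of the FGN the two have different exponents, and this mismatch drives our main result.

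\textbf{Our results.} We work in the plane, with $0<\ga<2$, a smooth compactly supported kernel (Assumption~\ref{ass}), and $n=\sigma^{-\kappa+o(1)}$ for some $\kappa\ge2$. The scaling used in \cite{GBY} is $\kappa=2$. Let $N(\lambda)$ be the number of Laplacian eigenvalues $\lambda_i\le\lambda$, and let $\psi_i$ be orthonormal eigenvectors.
\begin{itemize}[noitemsep]
\item Theorem~\ref{thm:dos} gives the exponent of $N(\lambda)$ for all $\kappa\ge2$ and all polynomial $\lambda$, off one critical line. It yields the connectivity threshold $\kappa_c=(2+\ga)^2/2$ and, above it, the spectral gap $n\sigma^{4+2\nu+o(1)}$.
\item Theorem~\ref{thm:weyl} is the Weyl law. On an explicit range of energies, non-empty when $\kappa>2+3\nu$, there is a deterministic $b=\lambda n^{-1}\sigma^{-4-2\nu+o(1)}$ such that, for all $c>0$,
\[
\frac{N(c\lambda)}{b}\to c\,M^{-\ga}(\Omega),\qquad
\frac1b\sum_{\lambda_i\le c\lambda}\ \sum_{x}\psi_i(x)^2\delta_x\to c\,M^{-\ga}
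\]
in probability. Here $\Omega$ is the unit square, and $M^{-\ga}$ is built from the same field as $M^\ga$.
\item Theorem~\ref{thm:walk} gives, for $\kappa>\kappa_c$, the exponents of the first $\sigma^{-2}$ eigenvalues of the random walk Laplacian, and of the mixing time.
\end{itemize}

\textbf{Ideas.} For a smooth planar density, the classical Weyl measure of the operator above is proportional to $dx/p$, and $M^{-\ga}$ is the renormalized reciprocal of $M^\ga$. This suggests the answer but does not prove it, since the medium fluctuates by polynomial factors within one wavelength. We first show that eigenvalues can be counted by counting dyadic squares, up to subpolynomial errors. We then split the field into coarse and fine scales. The coarse field shifts the logarithm of the energy by a Gaussian variable of large variance. Convolution with this Gaussian turns our rough estimates into an exact ratio limit, so no scaling limit of the operator is needed.

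Several ingredients are borrowed. Planar duality was combined with Gaussian concentration in \cite{BDG}, and Proposition~\ref{prop:res} is a version of their resistance estimate. We give a short proof of it by an affine stretch. Deforming the field to compare crossings, and chaining crossings over dyadic scales, are ideas from \cite{DF,DDDF}. Counting eigenvalues by adaptive partitions goes back to \cite{BS,Fef}, averaging cutoff functions over shells appears in \cite{AB}, and Proposition~\ref{prop:sample} uses the sparsification argument of \cite{SS}.

\textbf{Organization.} Section~\ref{sec:gmc} collects estimates on the GMC. Section~\ref{sec:net} defines the FGN and reduces its spectrum to box counting. Section~\ref{sec:spec} contains the three theorems, and Section~\ref{sec:phen} relates them to the observations of \cite{GBY}.

\section{Gaussian Multiplicative Chaos: Basic Estimates}\label{sec:gmc}

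Let $\Omega=[0,1]^2$. As in \cite{GBY}, let $(X_s(x))_{s\ge0,\,x\in\RR^2}$ be the centered Gaussian field with
\[
\EE[X_s(x)X_{s'}(y)]=\int_0^{s\wedge s'}k(e^v(x-y))\,dv .
\]
\begin{assumption}\label{ass}
Throughout, $0<\ga<2$ and $\nu=\ga^2/2$. The kernel $k\ge0$ is smooth, radial, positive definite and supported in the unit disc, with $k(0)=1$.
\end{assumption}
For $|\alpha|<2$, the measures $M_s^\alpha=e^{\alpha X_s-\alpha^2s/2}dx$ converge to an almost surely non-zero measure $M^\alpha$. We write $M=M^\ga$, and $m(f)=\int f\,dm$ for a measure $m$. The mass $M(\Omega)$ has mean one and finite moments of all orders in $(-\infty,2/\nu)$ \cite[Theorems 2.11 and 2.12]{RV}.

Let $\F_s$ be generated by $(X_v)_{v\le s}$. The increments $(X_{s+v}-X_s)_{v\ge0}$ are independent of $\F_s$ and have the law of $(X_v(e^s\cdot))_{v\ge0}$. They are independent on sets at distance at least $e^{-s}$. Their $\ga$-chaos $M_{(s)}$ satisfies $M=e^{\ga X_s-\nu s}M_{(s)}$.

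\textbf{Conventions.} Limits are taken as $t\to\infty$, where $\sigma=e^{-t}$. An event holds \emph{w.h.p.} if its probability tends to one. It holds \emph{w.o.p.} (with overwhelming probability) if its complement has probability $O(e^{-Kt})$ for every $K$. For random quantities, $o(1)$ refers to convergence in probability unless stated otherwise.

The letter $\om\ge1$ denotes a deterministic quantity of size $e^{o(t)}$, which may change from line to line. We write $A\approx B$ for $B/\om\le A\le\om B$. By a diagonal argument, a bound that holds w.o.p.\ (or w.h.p.) with a factor $e^{\eps t}$ for every $\eps>0$ also holds with a factor $\om$.

Define $J$ by $2^{-J}\le\sigma/t^2<2^{1-J}$. Put $s_j=j\log2$ and $\tau=s_J=t+O(\log t)$. Let $\D_j$ be the set of dyadic squares of side $2^{-j}$ in $\Omega$, and let $\D=\bigcup_{j\le J}\D_j$. The squares $P\in\D_J$ are called \emph{pixels}. A square $Q\in\D_j$ has center $x_Q$, area $|Q|$ and concentric dilates $aQ$. We set
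\[
s_Q=s_j,\qquad X_Q=X_{s_j}(x_Q),\qquad Z_Q=\frac{M_{(s_j)}(Q)}{|Q|},\qquad T_Q=|Q|\,e^{-\ga X_Q-\nu s_j}Z_Q .
\]
Thus $Z_Q$ is independent of $\F_{s_j}$ and has the law of $M(\Omega)$, and $\EE T_Q=|Q|$.

\begin{lemma}\label{lem:reg}
Fix $A>0$. The following hold w.o.p., for all $j,j'\le J$, all $x,x'\in[-3,4]^2$ and all $Q\in\D$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $|\nabla X_{s_j}(x)|\le t^{2/3}2^j$.
\item If $|j-j'|\le A\log t$ and $|x-x'|\le t^A2^{-j}$, then $|X_{s_j}(x)-X_{s_{j'}}(x')|\le t^{3/4}$.
\item $M(Q)\approx|Q|\,e^{\ga X_Q-\nu s_Q}Z_Q$ and $Z_Q\ge1/\om$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each layer $X_{s_{j+1}}-X_{s_j}$ is a rescaled copy of one smooth stationary field, whose $C^1$ norm on a unit square has Gaussian tails. By a union bound over $e^{O(t)}$ squares, w.o.p.\ each layer is bounded by $t^{2/3}$ and its gradient by $t^{2/3}2^j$. Summing gives (a). For (b), remove $O(\log t)$ layers and apply (a). Part (c) follows from (b) and the negative moments of $Z_Q$.
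\end{proof}

\begin{lemma}\label{lem:thick}
Fix $|\alpha|<2$ and $\eps>0$, and let $j\le J$ satisfy $\liminf s_j/t>0$. Then w.h.p.\ at least $e^{(2-\alpha^2/2-3\eps)s_j}$ squares $Q\in\D_j$ satisfy $|X_Q-\alpha s_j|\le\eps s_j$.
\end{lemma}
\begin{proof}
Write $s=s_j$ and $S=\{x\in\Omega:|X_s(x)-\alpha s|\le\eps s/2\}$. Gaussian tilting gives $\EE M_s^\alpha(\Omega\setminus S)\to0$, so $M_s^\alpha(S)\to M^\alpha(\Omega)>0$. By Lemma~\ref{lem:reg}, $|X_s-\alpha s|\le\eps s$ on every square of $\D_j$ that meets $S$. Each such square has $M_s^\alpha$-mass at most $e^{(-2+\alpha^2/2+2\eps)s}$.
\end{proof}

Fix $1<p<\min(2,2/\nu)$ and put $c_0=(p-1)(2-p\nu)>0$. Independent centered variables satisfy $\EE|\sum Y_i|^p\le2\sum\EE|Y_i|^p$ \cite{vBE}. Suppose that, for $Q\in\D_l$, the variable $Y_Q$ is determined by $\F_{s_l}$ and by the later increments of the field on $Q$. Splitting $\D_l$ into nine conditionally independent classes gives
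\begin{equation}\label{eq:vbe}
\EE\Big|\sum_{Q\in\D_l}\big(Y_Q-\EE[Y_Q\mid\F_{s_l}]\big)\Big|^p\le C\sum_{Q\in\D_l}\EE|Y_Q|^p .
\end{equation}

\begin{lemma}\label{lem:mom}
(a) For $Q^*\in\D_l$ and $j\ge l$, we have $\EE\big(\sum_{Q\in\D_j,\,Q\subset Q^*}T_Q\big)^p\le C|Q^*|e^{-c_0s_l}$.

(b) For $g\in C(\Omega)$, we have $M_{s_l}^\alpha(e^{\alpha g})\to M^{-\ga}(e^{-\ga g})$ in $L^1$ as $(l,\alpha)\to(\infty,-\ga)$.
\end{lemma}
\begin{proof}
Let $Y_{j+1}$ be the sum in (a). For $l\le i\le j$, its conditional expectation given $\F_{s_i}$ is $Y_i=\sum_Q|Q|e^{-\ga X_{s_i}(x_Q)-\nu s_i}$. By Jensen's inequality, the part of $Y_{i+1}$ coming from one square $Q'\in\D_i$ has $p$-th moment at most $C|Q'|^pe^{p(p-1)\nu s_i}=C|Q'|e^{-c_0s_i}$. Hence \eqref{eq:vbe} gives $\EE|Y_{i+1}-Y_i|^p\le C|Q^*|e^{-c_0s_i}$. Also $\EE Y_l^p\le|Q^*|e^{-c_0s_l}$. Summing $L^p$ norms proves (a).

The same estimate shows that the increments in $l$ of $M^\alpha_{s_l}(e^{\alpha g})$ decay geometrically in $L^p$, uniformly for $\alpha$ near $-\ga$. For fixed $l$, this variable is $L^1$-continuous in $\alpha$. This proves (b).
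\end{proof}

\section{Fractal Gaussian Networks as Electrical Networks}\label{sec:net}

Given $M$, the vertex set of the FGN is a Poisson process of intensity $nM$ on $\Omega$. Two vertices $x,y$ are joined with probability $e^{-|x-y|^2/\sigma^2}$, independently over pairs. We assume that
\[
n=\sigma^{-\kappa+o(1)}\quad\text{for a fixed }\kappa\ge2 .
\]
Let $D$ be the degree matrix and $L$ the Laplacian, that is, $D$ minus the adjacency matrix. Its eigenvalues are $0=\lambda_0\le\lambda_1\le\cdots$.

The \emph{index} $\ind(\cdot)$ of a quadratic form will mean the number of its non-positive eigenvalues. This is the largest dimension of a subspace on which the form is non-positive, and also the smallest codimension of a subspace on which it is positive definite. For a function $h$ on $\Omega$, put $N(h)=\ind(L-h)$. For constant $h=\lambda$ this is the counting function.

Our results involve the exponents
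\begin{equation}\label{eq:exp}
\ell=\kappa-2-\nu,\qquad F(y)=2-\frac{(y-\ell)^2}{4\nu},\qquad W(\theta)=\theta-\ell+2+\nu .
\end{equation}
Informally, $\sigma^{-\ell}$ is the degree near a Lebesgue-typical point, and $\sigma^{-F(y)}$ is the number of pixels where the degree is $\sigma^{-y}$. If $\lambda=\sigma^{-\theta+o(1)}$, then
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\lambda}{n\sigma^{4+2\nu}}=\sigma^{-W(\theta)+o(1)} .
\end{equation}

\subsection{From the graph to a network of pixels}

Put $\bar\sigma=\sigma t^{2/3}$. For pixels $P,P'$, write $P\sim P'$ if $|x_P-x_{P'}|\le\bar\sigma$, and let $w_{PP'}=e^{-|x_P-x_{P'}|^2/\sigma^2}\mathbf 1_{P\sim P'}$. For a function $u$ on the pixels, define its energy measure and its energy by
\[
\Gamma_u(P)=\frac12\sum_{P'}w_{PP'}M(P)M(P')(u_P-u_{P'})^2,\qquad \E(u)=\sum_P\Gamma_u(P).
\]
For $Q\in\D$, the form $\E_Q$ acts on functions on the pixels of $Q$, and keeps only the pairs inside $Q$. We identify a measure $m$ with the form $m(u^2)=\sum_Pm(P)u_P^2$, and set
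\[
\N(m)=\ind(\E-m),\qquad \N_Q(m)=\ind(\E_Q-m|_Q).
\]
In a product $hm$, the function $h$ is evaluated at pixel centers.

We use the following consequence of the matrix Chernoff bound \cite[Theorem 1.1]{Tro}. Consider a graph on $v$ vertices with independent edges. Suppose that the network whose conductances are the edge probabilities is connected, and that the endpoints of every possible edge are at effective resistance at most $R_*$ in it. Then, for $0<\delta<1$,
\begin{equation}\label{eq:chernoff}
\PP\big[(1-\delta)\EE L\le L\le(1+\delta)\EE L\big]\ge1-2v\,e^{-\delta^2/(3R_*)} .
\end{equation}
Indeed, after conjugation by $(\EE L)^{-1/2}$ on the zero-sum functions, each edge contributes a positive semidefinite matrix of norm at most $R_*$.

\begin{proposition}\label{prop:sample}
Build the graph from a deterministic intensity $I$ with $I(\Omega)\le e^{O(t)}$. Then w.h.p.\ no edge joins pixels $P\not\sim P'$.

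Suppose also that $I(P)\ge e^{\eps t}$ for all pixels, with $\eps>0$ fixed. Then the vertex counts satisfy $n_P=(1+o(1))I(P)$ uniformly, and
\[
(1-o(1))\bar L\le L\le(1+o(1))\bar L ,
\]
where $\bar L$ is the Laplacian giving weight $w_{PP'}$ to each pair of vertices $x\in P$, $y\in P'$.
\end{proposition}
\begin{proof}
A pair in pixels $P\not\sim P'$ is joined with probability at most $e^{-t^{4/3}/4}$. This proves the first claim, and we discard such pairs. Every other pair is joined with probability $(1+O(t^{-4/3}))w_{PP'}$. The estimate on $n_P$ is Poisson concentration.

Given $x\in P$ and $y\in P'\sim P$, spread a unit flow from $x$ over the vertices of $P$. Pass it uniformly along a chain of $O(t^3)$ side-adjacent pixels to $P'$, and collect it at $y$. Its energy is $O(t^3e^{-\eps t})$. Now apply \eqref{eq:chernoff} with $\delta=1/t$.
\end{proof}

The operator $\bar L$ splits into two parts. On functions that are constant on each pixel, its form is $\frac12\sum w_{PP'}n_Pn_{P'}(u_P-u_{P'})^2$. On functions with zero sum in each pixel, it is multiplication by
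\begin{equation}\label{eq:dP}
d_P=\sum_{P'}w_{PP'}n_{P'}\ge n_P .
\end{equation}
The FGN may have pixels with too few vertices for Proposition~\ref{prop:sample}. We fill them, at the cost of a perturbation of controlled rank.

\begin{proposition}\label{prop:reduce}
Let $\lambda=\sigma^{-\theta+o(1)}$, and suppose that $y=\theta_+:=\max(\theta,0)$ satisfies $y\le\ell$. Let $h>0$ be continuous and let $0<\eps<1$. Then w.h.p.
\[
\N\big((1-\eps)\lambda hM/n\big)-\mathsf e\le N(\lambda h)\le\N\big((1+\eps)\lambda hM/n\big)+\mathsf e ,
\]
where $\mathsf e=0$ if $F(y)<0$, and $\mathsf e=e^{(y+F(y)+\eps)t}$ otherwise.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$, and call $P$ \emph{poor} if $nM(P)<e^{(y+\eta)t}$. Let $U$ be the set of pixels with $\ell t+\ga X_P\le(y+2\eta)t$. By Lemma~\ref{lem:reg}, w.o.p.\ $U$ contains the poor pixels and all their $\sim$-neighbors, and $nM(P)\le\om e^{(y+2\eta)t}Z_P$ for $P\in U$. The Gaussian tail bound gives
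\[
\EE\,\#U=\EE\sum_{P\in U}Z_P\le e^{(F(y)+O(\eta))t}.
\]
If $F(y)<0$ and $\eta$ is small, then $U$ is empty w.h.p.

In each poor pixel, add an independent uniform Poisson process of total intensity $e^{(y+\eta)t}$, and draw the new edges by the usual rule. W.h.p.\ the enlarged graph has at most $e^{(y+F(y)+O(\eta))t}$ vertices in $U$, and the degrees outside $U$ are unchanged. The old and new forms $L-\lambda h$ therefore agree on functions vanishing in $U$. By interlacing, their indices differ by at most the number of vertices in $U$. Likewise, the indices of the old and new pixel forms differ by at most $\#U$.

Conditionally on $M$, Proposition~\ref{prop:sample} applies to the enlarged graph. There $d_P/\lambda\to\infty$ uniformly by \eqref{eq:dP}, so only functions constant on pixels contribute to the index. Dividing their form by $n^2$ gives the claim.
\end{proof}

\subsection{Resistances of rectangles}

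Let $a>0$ be a smooth function on a closed rectangle $R$ with a marked pair of opposite sides. The conductance of $R$ is the infimum of $\int_Ra|\nabla f|^2$ over Lipschitz functions equal to $0$ and $1$ on the marked sides. Its reciprocal, the resistance, has the classical expression
\begin{equation}\label{eq:EL}
\R_a(R)=\sup_\varrho\frac{(\inf_{\mathcal P}\int_{\mathcal P}\varrho)^2}{\int_R\varrho^2a}.
\end{equation}
Here $\varrho\ge0$ is bounded and upper semicontinuous, and $\mathcal P$ runs over rectifiable paths in $R$ joining the marked sides. Let $R^\dagger$ be the same rectangle with the other two sides marked. The duality of Keller and Dykhne \cite{Kel,Dyk}, obtained by rotating the current through a right angle, states that
\begin{equation}\label{eq:dual}
\R_a(R)\,\R_{1/a}(R^\dagger)=1 .
\end{equation}

\begin{proposition}\label{prop:res}
Fix $\beta\ne0$. Let $Q\in\D$, and let $R\subset5Q$ be a deterministic axis-parallel marked rectangle whose sides are at least a quarter of the side of $Q$. Then $\R_{e^{\beta X_\tau}}(R)\approx e^{-\beta X_Q}$ w.o.p., with bounds uniform in $Q$ and $R$.
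\end{proposition}
\begin{proof}
By \eqref{eq:dual}, it suffices to prove the upper bound for both signs of $\beta$. Write $\R_s$ for the resistance with weight $e^{\beta X_s}$. By Lemma~\ref{lem:reg}, we may replace $X_{s_Q}$ by $X_Q$ on $5Q$. Resistance is invariant under dilations, increases with length and decreases with width. So it is enough to prove that, for a fixed rectangle $R$ and all $\eps,K>0$,
\begin{equation}\label{eq:restail}
\sup_{s\le2t}\PP[\R_s(R)>e^{\eps t}]=O(e^{-Kt}).
\end{equation}

\emph{Squares.} Let $\rho_s(R)=\EE\log\R_s(R)$. The variable $\log\R_s(R)$ is a $|\beta|$-Lipschitz function of $X_s$ in the supremum norm. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\PP\big[|\log\R_s(R)-\rho_s(R)|>v\big]\le2e^{-v^2/(2\beta^2s)} .
\end{equation}
For a square, $\rho_s=0$, by \eqref{eq:dual} and the invariance of the field under rotation and change of sign.

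\emph{Slightly stretched squares.} Let $\varphi\in H^1(\RR^2)$ have Fourier transform $\hat k^{1/2}$. For a white noise $\mathsf W$, we may write
\[
X_s(x)=\int_0^s\!\!\int_{\RR^2}e^v\varphi(e^v(x-y))\,\mathsf W(dy,dv).
\]
Let $S_\delta(x_1,x_2)=((1+\delta)x_1,x_2)$. Replacing $\varphi$ by $\varphi_\delta=\sqrt{1+\delta}\,\varphi\circ S_\delta$ gives a field $X_s'$ with the law of $X_s\circ S_\delta$. Moreover $\vartheta_\delta=\|\varphi_\delta-\varphi\|_{H^1}\to0$ as $\delta\to0$. The difference $Y=X_s'-X_s$ satisfies
\[
\EE Y(x)^2\le\vartheta_\delta^2s,\qquad \EE(Y(x)-Y(y))^2\le\vartheta_\delta^2e^{2s}|x-y|^2 .
\]
Dudley's entropy bound gives $\EE\sup_B|Y|\le C_B\vartheta_\delta(1+s)$ on a fixed square $B$. The change of variables $S_\delta$ distorts energies by a factor at most $1+\delta$. Hence
\[
\rho_s(S_\delta B)\le\delta+C_B|\beta|\vartheta_\delta(1+s).
\]

\emph{Long rectangles.} Let $B$ be a square with the same height as $R$. After lengthening $R$, cover it by finitely many horizontal translates of $S_\delta B$, consecutive ones overlapping in a square. Horizontal crossings of the translates and vertical crossings of the overlaps together contain a crossing of $R$. By \eqref{eq:EL}, $\R_s(R)^{1/2}$ is at most the sum of the square roots of the resistances of these pieces. With \eqref{eq:conc}, this gives
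\[
\rho_s(R)\le C_B|\beta|\vartheta_\delta s+C_{R,\delta,\beta}(1+\sqrt s).
\]
Since $\delta$ is arbitrary, $\sup_{s\le2t}\rho_s(R)\le o(t)$. By \eqref{eq:conc}, the left side of \eqref{eq:restail} is therefore at most $e^{-c\eps^2t}$ for large $t$, where $c>0$ depends only on $\beta$.

\emph{Improving the probability.} Choose $K'$ disjoint closed strips crossing $R$, and a constant $v$ such that they are at least $e^{-v}$ apart. W.o.p.\ $\sup_{s\le v}\sup_R|X_s|\le t^{2/3}$, which settles the case $s\le v$. For $s>v$, the resistances of the strips with weight $e^{\beta(X_s-X_v)}$ are independent. By scaling and the previous step, all of them exceed $e^{\eps t/2}$ with probability at most $e^{-cK'\eps^2t/4}$. The resistance of $R$ is at most that of any strip, so a large $K'$ gives \eqref{eq:restail}.
\end{proof}

\subsection{Counting eigenvalues by counting boxes}

The conductance of the pixel network at the scale of a square $Q$ will turn out to be
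\[
c(Q)=\sigma^{4+2\nu}e^{2\ga X_Q}.
\]

\begin{lemma}\label{lem:PI}
W.o.p.\ the following hold for all $Q\in\D$.
\begin{enumerate}[label=(\alph*)]
\item For every measure $m$ on the pixels and every function $u$,
\[
\inf_{\bar u\in\RR}\sum_{P\subset Q}m(P)(u_P-\bar u)^2\le\om\max_{Q'\in\D,\,Q'\subset Q}\frac{m(Q')}{c(Q')}\;\E_Q(u).
\]
\item If $Q$ has side at least $\sigma t^3$, there is a $[0,1]$-valued function $\phi_Q$ with $\E(\phi_Q)\le\om\,c(Q)$, equal to $1$ on pixels centered in $2Q$ and to $0$ on pixels centered outside $5Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=\sigma^{4+2\nu}e^{2\ga X_\tau}$. By Proposition~\ref{prop:res}, w.o.p.\ all the rectangles attached below to a square $Q$ have $\R_a\approx1/c(Q)$.

(a) Let $Q^\circ$ be the convex hull of the pixel centers in $Q$. Let $f$ interpolate $u$ bilinearly between pixel centers, and let $\varrho$ be the upper semicontinuous envelope of $|\nabla f|$. By Lemma~\ref{lem:reg}, side-adjacent pixels have conductance at least $a(x_P)/\om$, and hence $\int_{Q^\circ}\varrho^2a\le\om\,\E_Q(u)$.

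Suppose that $Q$ has children $Q_1,\dots,Q_4$. For each of the four pairs of side-adjacent children, consider the convex hull of $Q_i^\circ\cup Q_{i'}^\circ$. By \eqref{eq:EL}, this rectangle has a lengthwise crossing on which $f$ oscillates by at most $(\om\,\E_Q(u)/c(Q))^{1/2}$. If the children are pixels, the rectangle is a segment and the bound is immediate. Let $K_Q$ be the union of the four crossings, and put $K_P=\{x_P\}$ for a pixel.

The set $K_Q$ crosses each $Q_i^\circ$ both horizontally and vertically, so it is connected. It also crosses $Q^\circ$ in both directions. The last fact, applied to $Q_i$, shows that $K_Q$ meets $K_{Q_i}$. Let $\bar u$ be any value of $f$ on $K_Q$. Chaining from $P$ up to $Q$, in at most $J+1$ steps, gives
\[
(u_P-\bar u)^2\le\om\sum_{Q':\,P\subset Q'\subset Q}\frac{\E_{Q'}(u)}{c(Q')} .
\]
Multiply by $m(P)$ and sum over $P$. Within one generation, $\sum_{Q'}\E_{Q'}(u)\le\E_Q(u)$. This proves (a).

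(b) Cover $4Q\setminus3Q$ by four rectangles, one along each side of $4Q$. On each, take a nearly optimal $[0,1]$-valued potential equal to $0$ on the outer long side and to $1$ on the inner one. Extend it by $1$ to the rest of $4Q$. The minimum $f$ of these four functions, extended by $0$ outside $4Q$, is Lipschitz, equals $1$ on $3Q$, and satisfies $\int a|\nabla f|^2\le\om\,c(Q)$.

When discretizing $f$, we must avoid unusually large conductances. Fix $\eps>0$, and call $P$ \emph{heavy} if $Z_P>e^{\eps t}$. These events have probability at most $e^{-\eps t}$ and split into nine classes of independent events. So w.o.p.\ no pixel has $t$ heavy pixels within distance $\sigma t^2$: the failure probability is at most $4^J(Ct^8e^{-\eps t})^{t/9}$. Link two pixels $P\sim P'$ if either is heavy. A self-avoiding path of $2\lceil t\rceil$ links would contain $t$ heavy pixels within distance $\sigma t^2$ of its start. The clusters of linked pixels therefore have diameter at most $\sigma t^2$.

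Choose one pixel center in each cluster. On that cluster, let $\phi_Q$ be the average of $f$ over the disc of radius $\sigma t^2$ about the chosen point. This function has the required values on $2Q$ and outside $5Q$. If $P\sim P'$ and $\phi_Q(P)\ne\phi_Q(P')$, then neither pixel is heavy. Lemma~\ref{lem:reg} and the Euclidean Poincar\'e inequality then give
\[
M(P)M(P')\big(\phi_Q(P)-\phi_Q(P')\big)^2\le\om e^{2\eps t}\int_{|x-x_P|\le3\sigma t^2}a|\nabla f|^2 .
\]
Each point is counted by at most $t^{O(1)}$ pairs. Summing proves (b), since $\eps$ is arbitrary.
\end{proof}

\begin{proposition}[Box counting]\label{prop:box}
W.o.p., for all measures $m$ on the pixels, all $Q\in\D$ and all $j$ with $2^{-j}\ge\sigma t^3$,
\begin{align}
\N_Q(m)&\le1+\om\,\#\{Q'\in\D:\ Q'\subset Q,\ \om\,m(Q')\ge c(Q')\},\label{eq:upper}\\
\N(m)&\ge\tfrac1{49}\,\#\{Q'\in\D_j:\ m(Q')\ge\om\,c(Q')\}.\label{eq:lower}
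\end{align}
\end{proposition}
\begin{proof}
Take $\om$ from Lemma~\ref{lem:PI}, and call $Q'$ \emph{full} if $2\om\,m(Q')\ge c(Q')$. Starting from $Q$, subdivide every square that contains a full square and is not a pixel. The resulting partition has at most $1+3J\,\#\{\text{full }Q'\subset Q\}$ pieces. On each piece, require $u$ to have $m$-mean zero, or ordinary mean zero if the piece has no mass. By Lemma~\ref{lem:PI}(a), $(\E_Q-m)(u)$ is then at least half the total energy within the pieces, which is positive unless $u=0$. This proves \eqref{eq:upper}.

For \eqref{eq:lower}, keep the squares in the most populous residue class of coordinates modulo $7$. Their cutoffs are orthogonal for both $\E$ and $m$, and satisfy $\E(\phi_{Q'})\le m(Q')\le m(\phi_{Q'}^2)$.
\end{proof}

\section{The Spectrum of the Planar FGN}\label{sec:spec}

\subsection{The counting function}

Take $m=\lambda M/n=\Lambda\sigma^{4+2\nu}M$, with $\Lambda$ as in \eqref{eq:Lambda}. By Lemma~\ref{lem:reg}, w.o.p.
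\begin{equation}\label{eq:ratio}
m(Q)/c(Q)\approx\Lambda T_Q\qquad\text{for all }Q\in\D .
\end{equation}
The mass contains the factor $e^{\ga X_Q}$ and the conductance contains $e^{2\ga X_Q}$. This is where $\ga$ changes sign.

\begin{lemma}\label{lem:pixel}
Let $\Lambda=e^{(\zeta+o(1))t}$. If $\zeta<0$, then $\N(m)=1$ w.h.p. If $0\le\zeta\le2-\nu$, then $\N(m)=e^{(\zeta+o(1))t}$. If $\zeta=W(y)$ with $\ell-2\nu\le y\le\ell$, then $\N(m)\le e^{(F(y)+o(1))t}$.
\end{lemma}
\begin{proof}
For $0\le q\le1$, \eqref{eq:upper} and \eqref{eq:ratio} give $\N(m)\le1+\om\Lambda^q\sum_{Q\in\D}T_Q^q$ w.o.p. Also
\[
\EE\sum_{Q\in\D}T_Q^q\le\sum_{j\le J}e^{(1-q)(2-q\nu)s_j}\le\om\,e^{(1-q)(2-q\nu)t}.
\]
Markov's inequality proves the upper bounds, with $q=1$ in the first two cases and $q=(\ell-y)/(2\nu)$ in the third.

For the lower bound we may assume $\zeta>0$. Fix $0<\eta<\zeta$, and take $s_j=(\zeta-\eta)t/(2-\nu)+O(1)$. By Lemma~\ref{lem:thick} with $\alpha=-\ga$, at least $e^{(\zeta-\eta-o(1))t}$ squares of $\D_j$ have $T_Q\ge e^{-(\zeta-\eta+o(1))t}$. Apply \eqref{eq:lower}, and let $\eta\to0$.
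\end{proof}

\begin{theorem}\label{thm:dos}
Consider the planar FGN under Assumption~\ref{ass}, with $n=\sigma^{-\kappa+o(1)}$ and $\kappa\ge2$. Let $\ell,F,W$ be as in \eqref{eq:exp}. Let $\lambda=\sigma^{-\theta+o(1)}$ with $\theta\in\RR$, and suppose that $y=\theta_+$ differs from $\ell-2\ga$. Then, in probability,
\[
\frac{\log N(\lambda)}{\log(1/\sigma)}\longrightarrow
\begin{cases}
\max\{W(\theta),0\}, & y<\ell-2\ga,\\
\max\{W(\theta),\,y+F(y)\}, & \ell-2\ga<y\le\ell-2\nu,\\
y+F(y), & \ell-2\nu\le y\le\ell+2\nu,\\
\kappa, & y\ge\ell+2\nu .
\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{The case $y\le\ell$.} Here $F(y)<0$ exactly when $y<\ell-2\ga$. Also $W(\theta)\le2-\nu$ when $y\le\ell-2\nu$. Proposition~\ref{prop:reduce} and Lemma~\ref{lem:pixel} therefore prove the first line and the upper bound in the second. They give the lower bound in the second line when $W(\theta)>y+F(y)$. Applied to $\max(\lambda,1)$, they give the upper bound in the third line for $y\le\ell$.

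\emph{Upper bound for $y\ge\ell$.} Deleting the edges between different pixels can only increase $N(\lambda)$. Within a pixel, each edge has probability at least $1/2$. By \eqref{eq:chernoff} and a union bound, w.h.p.\ every pixel with $n_P\ge t^2$ has spectral gap at least $n_P/4$. Hence $N(\lambda)\le\sum_P\min(n_P,\lambda')$, where $\lambda'=4\lambda+t^2$. For $0\le q\le1$, the conditional mean of this sum given $M$ is at most $\sum_P\lambda'^{\,1-q}(nM(P))^q$. Lemma~\ref{lem:reg} and Markov's inequality yield
\[
N(\lambda)\le\exp\big((2+(1-q)y+q\ell+q^2\nu+o(1))t\big).
\]
Take $q=\min\{1,(y-\ell)/(2\nu)\}$.

\emph{The remaining lower bounds.} Let $|y'-\ell|<2\ga$, and let $P^+$ be the union of the pixels within distance $2\bar\sigma$ of $P$. Apply Lemma~\ref{lem:thick} with $j=J$ and $\alpha=(y'-\ell)/\ga$. At the cost of a factor $t^{O(1)}$, select from the resulting pixels an $\F_\tau$-measurable family with mutual distances at least $10\bar\sigma$. Given $\F_\tau$, the events $\{\sum_{P'\subset P^+}Z_{P'}\le t^7\}$ are independent over this family, and each has probability at least $1/2$. By Lemma~\ref{lem:reg}, we obtain w.h.p.\ at least $e^{(F(y')-o(1))t}$ separated pixels $P$ such that
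\begin{equation}\label{eq:spots}
nM(P')\approx e^{y't}\quad\text{for every pixel }P'\subset P^+ .
\end{equation}

Suppose that $y>\max(0,\ell-2\ga)$, and take $0<y'<y$. By Poisson concentration and the absence of long edges, these pixels contain at least $e^{(y'+F(y')-o(1))t}$ vertices, all of degree at most $\lambda/2$. Since $L\le2D$, the form $L-\lambda$ is non-positive on functions supported on these vertices. Now let $y'\uparrow\min(y,\ell+2\nu)$. This is allowed because $\ell+2\nu>0$ and $2\nu<2\ga$. Note that $y'+F(y')=\kappa$ at $y'=\ell+2\nu$.

Finally, suppose that $y=0>\ell-2\ga$, and take $y'<0$ close to $0$. Fix a finite connected graph $H$ with $v$ vertices. Near each selected $P$, choose $v$ pixels that are at least $\sigma$ apart and within $C_H\sigma$ of $P$. Consider the event that each of them contains exactly one vertex, that $P^+$ contains no other vertex, and that these vertices induce a copy of $H$. Given the field, these events are independent. By \eqref{eq:spots}, each has probability at least $e^{(vy'-o(1))t}$. In the absence of long edges, each success is a connected component. Letting $y'\uparrow0$, we conclude that
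\begin{equation}\label{eq:copies}
\text{at least }e^{(F(0)-o(1))t}\text{ components are isomorphic to }H .
\end{equation}
Each component contributes a zero eigenvalue, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $\kappa_c=(2+\ga)^2/2$. If $2\le\kappa<\kappa_c$, the FGN has $\sigma^{-F(0)+o(1)}$ components, and $F(0)>0$. If $\kappa>\kappa_c$, it is connected w.h.p., and for every fixed $0<\zeta<(2-\ga)^2/2$,
\[
\lambda_i=i\,n\,\sigma^{4+2\nu+o(1)}\qquad\text{uniformly in }1\le i\le\sigma^{-\zeta}.
\]
\end{corollary}
\begin{proof}
The value $\kappa_c$ corresponds to $\ell=2\ga$. Below it, use \eqref{eq:copies} and Theorem~\ref{thm:dos} with $\theta$ very negative. Above it, Proposition~\ref{prop:reduce} has $\mathsf e=0$ whenever $W(\theta)<(2-\ga)^2/2$. By Lemma~\ref{lem:pixel}, we then have $N(\lambda)=1$ w.h.p.\ if $W(\theta)<0$, and $N(\lambda)=\Lambda e^{o(t)}$ if $W(\theta)>0$. Apply this on a fine finite grid of values of $\theta$, and use monotonicity.
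\end{proof}

\subsection{The Weyl law}

We say that $\theta$ lies in the \emph{Weyl range} if
\[
W(\theta)>0,\qquad\theta_+<\ell-2\nu,\qquad\text{and either}\quad F(\theta_+)<0\quad\text{or}\quad\theta_++F(\theta_+)<W(\theta).
\]
These are the energies at which the term $W(\theta)$ dominates in Theorem~\ref{thm:dos}. For $\kappa>\kappa_c$, the range contains every $\theta$ with $0<W(\theta)<(2-\ga)^2/2$. For $2+3\nu<\kappa\le\kappa_c$, it contains $\theta=0$, because $W(0)-F(0)=(\ell-2\nu)^2/(4\nu)$. For $\kappa\le2+3\nu$ it is empty.

\begin{theorem}\label{thm:weyl}
Consider the planar FGN under Assumption~\ref{ass}, with $n=\sigma^{-\kappa+o(1)}$. Let $\lambda=\sigma^{-\theta+o(1)}$ be deterministic, with $\theta$ in the Weyl range. There is a deterministic $b=\lambda n^{-1}\sigma^{-4-2\nu+o(1)}$ such that, for every $c>0$ and every $f\in C(\Omega)$,
\[
\frac1b\sum_{i:\,\lambda_i\le c\lambda}\ \sum_x\psi_i(x)^2f(x)\longrightarrow c\int_\Omega f\,dM^{-\ga}\qquad\text{in probability}.
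\]
In particular, $N(c\lambda)/b\to c\,M^{-\ga}(\Omega)$ and $N(c\lambda)/N(\lambda)\to c$.
\end{theorem}
\begin{proof}
Let $m=\lambda M/n$, and note that $0<W(\theta)<2-\nu$. In Steps 1--3 we find $b\approx\Lambda$ such that
\begin{equation}\label{eq:goal}
\N(hm)/b\to M^{-\ga}(h)\quad\text{in probability, for every continuous }h>0 .
\end{equation}
Fix $0<\delta<W(\theta)/10$. Let $j=\lfloor\delta t/\log2\rfloor$, $s=s_j$ and $r=e^{-s}$. Then $r^{-8}\le\Lambda r$ and $r^4\gg\sigma t^3$. We call the squares $B$ of generation $j+\lceil\log_2t\rceil$ \emph{blocks}. Their side is of order $r/t$.

\medskip\noindent\emph{Step 1: cutting the network into blocks.} We claim that for every $\eps>0$, w.h.p.,
\begin{equation}\label{eq:bracket}
\sum_B\N_B\Big(\frac{hm}{1+2\eps}\Big)-\Lambda r^{1/2}\le\N(hm)\le\sum_B\N_B(hm).
\end{equation}
The upper bound holds because $\E':=\sum_B\E_B\le\E$.

For the lower bound, let $\Delta(P)$ be the distance from $x_P$ to the union of the block boundaries. For $1\le i\le1/r$, let $\chi_i$ minimize $\E$ among $[0,1]$-valued functions that equal $0$ on $\{\Delta\le2ir^3\}$ and $1$ on $\{\Delta\ge(2i+1)r^3\}$. Put $\chi=r\sum_i\chi_i$. Then $\chi=0$ on $\{\Delta\le2r^3\}$ and $\chi=1$ on $\{\Delta\ge3r^2\}$. The supports of the measures $\Gamma_{\chi_i}$ are at least $r^3/2$ apart, so $\Gamma_\chi=r^2\sum_i\Gamma_{\chi_i}$.

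Let $Q$ have side between $\sigma t^3$ and $r^4$. At most one $i$ has $\Gamma_{\chi_i}(Q)\ne0$, and $5Q$ misses one of the two sets on which $\chi_i$ is prescribed. Suppose that it misses the set where the prescribed value is $0$; otherwise use $1-\chi_i$. Then $\chi_i\vee\phi_Q$ is a competitor for $\chi_i$. Since
\[
\E(\chi_i\vee\phi_Q)+\E(\chi_i\wedge\phi_Q)\le\E(\chi_i)+\E(\phi_Q),
\]
minimality gives $\E(\chi_i\wedge\phi_Q)\le\E(\phi_Q)$. Moreover $\chi_i\wedge\phi_Q=\chi_i$ on $2Q$. Therefore
\begin{equation}\label{eq:frostman}
\Gamma_\chi(Q)\le\om\,r^2c(Q).
\end{equation}
The same bound holds for smaller squares, by passing to an ancestor and using Lemma~\ref{lem:reg}(b).

Let $m'=\eps^{-1}\big((1+\eps^{-1})\Gamma_\chi+(1-\chi^2)hm\big)$. Let $\D'$ be the set of squares of side at most $r^4$ that contain a pixel with $\Delta\le3r^2$. By \eqref{eq:ratio} and \eqref{eq:frostman}, a square of side at most $r^4$ is counted in \eqref{eq:upper} for $m'$ only if it lies in $\D'$ and has $\om\Lambda T_Q\ge1$. In each generation, the squares of $\D'$ have total area $O(tr)$. Since $\EE T_Q=|Q|$, w.h.p.
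\begin{equation}\label{eq:error}
\ind(\E'-m')=\sum_B\N_B(m')\le\om r^{-8}+\om\Lambda\sum_{Q\in\D'}T_Q\le\Lambda r^{1/2}.
\end{equation}

Now write $\chi_Pu_P-\chi_{P'}u_{P'}=\chi_{P'}(u_P-u_{P'})+u_P(\chi_P-\chi_{P'})$. If $P\sim P'$ lie in different blocks, then $\chi$ vanishes at both. Hence $\E(\chi u)\le(1+\eps)\E'(u)+(1+\eps^{-1})\Gamma_\chi(u^2)$, which gives
\[
(\E-hm)(\chi u)\le\big((1+2\eps)\E'-hm\big)(u)-\eps(\E'-m')(u).
\]
Intersect a largest subspace on which $(1+2\eps)\E'-hm$ is non-positive with a largest subspace on which $\E'-m'$ is positive definite. On the intersection, the left side is negative for $u\ne0$, and in particular $u\mapsto\chi u$ is injective. Counting dimensions with \eqref{eq:error} proves \eqref{eq:bracket}.

\medskip\noindent\emph{Step 2: the coarse field as a shift.} Let $\tilde\E_B$ be the form $\E_B$ with $M$ replaced by $M_{(s)}$. Define
\[
G_B(\xi)=\ind\big(e^{\ga\xi-\nu s}\tilde\E_B-(\lambda/n)M_{(s)}|_B\big),\qquad\xi_B=X_s(x_B).
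\]
The functions $G_B$ are non-increasing, bounded by $4^J$, identically distributed and independent of $\F_s$. By Lemma~\ref{lem:reg}(a), w.o.p.\ $X_s$ oscillates by $O(t^{-1/3})$ on each block. Writing $h=e^{-\ga g}$, we get w.o.p., for fixed $\eps>0$ and all $B$,
\begin{equation}\label{eq:shift}
G_B(\xi_B+g(x_B)+\eps)\le\N_B(hm)\le G_B(\xi_B+g(x_B)-\eps).
\end{equation}
Set
\[
S(g)=\sum_BG_B(\xi_B+g(x_B)),\qquad b=\EE S(0).
\]
For fixed continuous $g$, \eqref{eq:shift}, \eqref{eq:upper} and \eqref{eq:ratio} give w.o.p.
\begin{equation}\label{eq:dom}
G_B(\xi_B+g(x_B))\le1+\om\Lambda\sum_{Q\in\D,\,Q\subset B}T_Q\qquad\text{for all }B .
\end{equation}
Since $S(g)\le4^J$, the exceptional event contributes $o(1)$ to all moments below. There are at most $\om r^{-2}$ blocks, so $b\le\om\Lambda$. Conversely, $S(0)\ge\N(m/2)\ge\Lambda/\om$ w.h.p., by Lemma~\ref{lem:pixel}. Thus $b\approx\Lambda$. In view of \eqref{eq:bracket} and \eqref{eq:shift}, the limit \eqref{eq:goal} will follow from
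\begin{equation}\label{eq:goal2}
S(g)/b\to M^{-\ga}(e^{-\ga g})\quad\text{in }L^1,\text{ for every }g\in C(\Omega).
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian averaging.} Fix a small $\eta>0$. Let $\tilde S(g)$ be the sum $S(g)$ with $G_B(\xi)$ replaced by $G_B(\xi)\mathbf 1\{|\xi/s+\ga|\le\eta\}$. For $Q\subset B$, weighting the law of the field by $T_Q/|Q|$ makes $\xi_B$ Gaussian with variance $s$ and mean $-\ga s+O(1)$. So \eqref{eq:dom} gives
\begin{equation}\label{eq:trunc}
\EE|S(g)-\tilde S(g)|\le\om r^{-2}+\om\Lambda e^{-\eta^2s/3}=o(b).
\end{equation}

Let $l=\lfloor\eta j\rfloor$ and $v=s_l$. Group the terms of $\tilde S(g)$ according to the square of $\D_l$ that contains $B$. By \eqref{eq:vbe}, \eqref{eq:dom} and Lemma~\ref{lem:mom}(a),
\begin{equation}\label{eq:fluct}
\EE\big|\tilde S(g)-\EE[\tilde S(g)\mid\F_v]\big|^p\le\om r^{-2p}+\om\Lambda^pe^{-c_0v}=o(b^p).
\end{equation}

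It remains to compute the conditional mean. Let $\bar G=\EE G_B$, and let $\mathsf p_s$ be the centered Gaussian density of variance $s$. By the definition of $b$, the measure $(b|B|)^{-1}\bar G(\xi)\mathsf p_s(\xi)\,d\xi$ is a probability measure. Let $\pi$ be its image under $\xi\mapsto\alpha=\xi/s$. By \eqref{eq:trunc} with $g=0$,
\begin{equation}\label{eq:pi}
\pi\{|\alpha+\ga|\le\eta\}\to1 .
\end{equation}
This is all that we need to know about $\bar G$. Completing the square gives
\[
\frac{\mathsf p_{s-v}(\alpha s-x)}{\mathsf p_s(\alpha s)}=\sqrt{\frac{s}{s-v}}\;e^{\alpha x-\alpha^2v/2}\exp\Big(-\frac{(x-\alpha v)^2}{2(s-v)}\Big).
\]
Given $\F_v$, the variable $\xi_B+g(x_B)$ is independent of $G_B$. It is Gaussian, with variance $s-v$ and mean $Y_B=X_v(x_B)+g(x_B)$. Therefore
\[
\frac{\EE[\tilde S(g)\mid\F_v]}{b}=\sqrt{\frac{s}{s-v}}\int_{|\alpha+\ga|\le\eta}\sum_B|B|\,e^{\alpha Y_B-\alpha^2v/2}\exp\Big(-\frac{(Y_B-\alpha v)^2}{2(s-v)}\Big)\,\pi(d\alpha).
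\]
We approximate the right side in $L^1$, uniformly in $\alpha$.
\begin{itemize}[noitemsep]
\item Under the weight $e^{\alpha X_v(x_B)-\alpha^2v/2}$, the variable $(Y_B-\alpha v)^2$ has mean $v+O(1)$. So replacing the last exponential and the square root by $1$ costs $O(\eta)+o(1)$.
\item For $x\in B$, the weights $e^{\alpha X_v(x)-\alpha^2v/2}$ and $e^{\alpha X_v(x_B)-\alpha^2v/2}$ are densities of two Gaussian shifts. Their $L^1$ distance is at most $|\alpha|\,\|X_v(x)-X_v(x_B)\|_{L^2}=O(e^{v-s})$. So replacing the resulting sum by $M_v^\alpha(e^{\alpha g})$ costs $o(1)$.
\item By Lemma~\ref{lem:mom}(b), the cost of replacing $M_v^\alpha(e^{\alpha g})$ by $M^{-\ga}(e^{-\ga g})$ vanishes as $t\to\infty$ and then $\eta\to0$.
\end{itemize}
Together with \eqref{eq:trunc}, \eqref{eq:fluct} and \eqref{eq:pi}, this proves \eqref{eq:goal2}, and hence \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: eigenvectors.} In the Weyl range, the error $\mathsf e$ in Proposition~\ref{prop:reduce} is $o(b)$ for small $\eps$. Thus $N(\lambda h)/b\to M^{-\ga}(h)$ for every continuous $h>0$. By monotonicity, $N(\lambda h)/b\le M^{-\ga}(h_+)+o(1)$ for continuous $h$ of any sign. For $h>0$, put
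\[
\Psi(h)=\tr(h-L/\lambda)_+=\int_0^{\max h}N(\lambda(h-x))\,dx .
\]
The integrand is monotone in $x$, so Riemann sums give $\Psi(h)/b\le\frac12M^{-\ga}(h^2)+o(1)$, with equality when $h$ is constant.

Let $\Pi$ be the spectral projection of $L$ onto $[0,c\lambda]$. The trace of the positive part of a symmetric matrix dominates its trace against any orthogonal projection. Hence $\Psi(c+\eps f)\ge\Psi(c)+\eps\tr(\Pi f)$. For small $\eps>0$, this yields
\[
\tr(\Pi f)/b\le c\,M^{-\ga}(f)+\tfrac\eps2M^{-\ga}(f^2)+o(1).
\]
Let $\eps\to0$, and repeat with $-f$. Since $\tr(\Pi f)=\sum_{\lambda_i\le c\lambda}\sum_x\psi_i(x)^2f(x)$, the theorem follows.
\end{proof}

\subsection{The random walk}

When the graph is connected, let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of $D^{-1}L$. Define
\[
z=\begin{cases}2+2\ga^2,&\ga\le1,\\ 4\ga,&\ga\ge1.\end{cases}
\]
This is the exit time exponent of \cite{BDG}, in our normalization.

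\begin{theorem}\label{thm:walk}
Consider the planar FGN under Assumption~\ref{ass}, with $n=\sigma^{-\kappa+o(1)}$ and $\kappa>\kappa_c$. Then
\[
\mu_i=(i\sigma^2)^{z/2}\,\sigma^{o(1)}\qquad\text{uniformly in }1\le i\le\sigma^{-2}.
\]
The total variation mixing time of the lazy random walk is $\sigma^{-z+o(1)}$.
\end{theorem}
\begin{proof}
Since $F(0)<0$, the proof of Proposition~\ref{prop:reduce} with $y=0$ shows that w.h.p.\ there are no poor pixels. So Proposition~\ref{prop:sample} applies. Comparing diagonal entries, the degrees in $P$ are $(1+o(1))d_P$. For $\mu\le1/2$, the splitting of $\bar L$ then places $\ind(L-\mu D)$ between $\N(\mu\mathsf d/2)$ and $\N(2\mu\mathsf d)$, where
\[
\mathsf d(P)=M(P)\sum_{P'}w_{PP'}M(P').
\]
Write $Y_{Q,P}=X_\tau(x_P)-X_{s_Q}(x_P)$. By Lemma~\ref{lem:reg} and $2M(P)M(P')\le M(P)^2+M(P')^2$, w.o.p.
\[
\frac1\om\sum_{P\subset Q}e^{2\ga Y_{Q,P}}\le\frac{\mathsf d(Q)}{c(Q)}\le\om\,U_Q,\qquad U_Q:=\sum_{P:\ \mathrm{dist}(P,Q)\le\bar\sigma}e^{2\ga Y_{Q,P}}Z_P^2 .
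\]
Let $q=\min(1,1/\ga)$. Then $2q<2/\nu$ and $qz=2+2\ga^2q^2\ge2$. Subadditivity of $x\mapsto x^q$ gives $\EE U_Q^q\le\om e^{qz(t-s_Q)}$.

Take $\mu=e^{-z\xi t}$ with $\xi>0$. The expected number of squares with $\om\mu U_Q\ge1$ is at most
\[
\om\sum_{j\le J}e^{2s_j}\min\big\{1,e^{qz((1-\xi)t-s_j)}\big\}\le\om\,e^{2(1-\xi)t}.
\]
By \eqref{eq:upper}, $\ind(L-\mu D)\le1+e^{(2(1-\xi)+o(1))t}$.

For $\xi<1$, fix a small $\eta>0$ and take $s_j=(1-\xi-\eta)t+O(1)$. Apply Lemma~\ref{lem:thick} to the rescaled increments inside one square $Q\in\D_j$. Since $\sup_{|\alpha|<2}(2-\alpha^2/2+2\ga\alpha)=z$, we have $\sum_{P\subset Q}e^{2\ga Y_{Q,P}}\ge e^{z(\xi+\eta/2)t}$ with probability tending to one. This probability does not depend on $Q$, so w.h.p.\ the bound holds for at least half of the squares. By \eqref{eq:lower}, and letting $\eta\to0$, we get $\ind(L-\mu D)\ge e^{(2(1-\xi)-o(1))t}$.

These two bounds on a fine grid of values of $\xi$, together with $\mu_i\le2$, give the eigenvalue asymptotics. Finally, the mixing time of the lazy walk lies between constant multiples of $\mu_1^{-1}$ and $\mu_1^{-1}\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability \cite[Section 12.2]{LP}. Here $\log(1/\pi_{\min})=O(t)$ w.h.p.
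\end{proof}

\section{Fractality in the Spectrum: a phenomenological perspective}\label{sec:phen}

\textbf{Peaks at the sparse scaling.} Take $\sigma\propto n^{-1/2}$, as in \cite{GBY}. Then $\kappa=2$ and $\ell=-\nu$, and Theorem~\ref{thm:dos} becomes
\[
N(n^\beta)=n^{1-(\nu-2\beta)^2/(8\nu)+o(1)},\qquad0\le\beta\le\nu/2 .
\]
Together with \eqref{eq:copies}, the case $\theta=0$ of that theorem shows that every Laplacian eigenvalue of a fixed finite graph has multiplicity $n^{1-\nu/8+o(1)}$. So tall peaks do occur in the planar model. However, the fraction of the spectrum in any bounded window tends to zero. The exponent $\nu/8$ is small, which is consistent with the prominence of the peaks in simulations of moderate size.

\textbf{Eigenvectors live in the voids.} The empirical measure of the vertices, divided by $n$, converges to $M^\ga$. This measure is carried by the points where $X_s(x)/s\to\ga$. In the Weyl range, the averaged squared eigenvectors converge to a multiple of $M^{-\ga}$, which is carried by the points where $X_s(x)/s\to-\ga$. A spectral embedding built from these eigenvectors therefore puts almost all of its squared norm on a vanishing fraction of the vertices.

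\textbf{Anomalous exponents.} Let $\kappa>\kappa_c$, and define a spectral dimension $d_s$ by requiring the $i$-th low eigenvalue to grow like $i^{2/d_s}$. For $L$, Corollary~\ref{cor:gap} gives $d_s=2$ for every $\nu$. Fractality appears instead in the factor $\sigma^{2\nu}$ in the gap, and in the random Weyl coefficient. For the random walk, Theorem~\ref{thm:walk} gives $d_s=4/z<2$. This equals $2/(1+2\nu)$ for $\nu\le1/2$ and $1/\sqrt{2\nu}$ for $\nu\ge1/2$.

In this connected regime the spectrum alone determines $\nu$ asymptotically, without knowledge of $n$ or $\sigma$. Indeed, let $i=\lceil\mu_1^{-1/4}\rceil$, which is w.h.p.\ at most $\sigma^{-2}$ because $z<8$. Then $2\log(\mu_i/\mu_1)/\log i\to z$ in probability, and $z$ is a continuous, strictly increasing function of $\nu$.

\section{Conclusion}

We have computed the exponent of the Laplacian counting function of the planar FGN for every subcritical $\ga$, off one critical line. In the Weyl range, the eigenvalues and the averaged eigenvectors are governed by the chaos of opposite parameter.

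Several questions remain. We identify the normalization $b$ only up to a factor $\sigma^{o(1)}$, and we do not prove that $b/\Lambda$ converges. Theorem~\ref{thm:weyl} concerns averages of eigenvectors, and leaves open whether individual ones equidistribute. The critical line $\theta_+=\ell-2\ga$ should involve the extremal process of the field. Finally, the duality \eqref{eq:dual} is special to the plane, and higher dimensions will require a different way to control the effective conductivity.

\begin{thebibliography}{DDDF20}\small
\bibitem[AB15]{AB} S.~Andres and M.~T.~Barlow. Energy inequalities for cutoff functions and some applications. \emph{J. Reine Angew. Math.} 699, 2015.
\bibitem[ABK26]{ABK} S.~Armstrong, A.~Bou-Rabee and T.~Kuusi. Anomalous scaling limit of a Brownian particle in a log-correlated potential. arXiv:2610.12335.
\bibitem[BDG20]{BDG} M.~Biskup, J.~Ding and S.~Goswami. Return probability and recurrence for the random walk driven by two-dimensional Gaussian free field. \emph{Comm. Math. Phys.} 373, 2020.
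\bibitem[BS67]{BS} M.~Sh.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem[BW23]{BW} N.~Berestycki and M.~D.~Wong. Weyl's law in Liouville quantum gravity. arXiv:2307.05407.
\bibitem[Cai26]{Cai} C.~Cai. Single-graph inference for fractal Gaussian networks. arXiv:2610.11597.
\bibitem[CL01]{CL} H.~E.~Castillo and P.~Le~Doussal. Freezing of dynamical exponents in low dimensional random media. \emph{Phys. Rev. Lett.} 86, 2001.
\bibitem[DDDF20]{DDDF} J.~Ding, J.~Dub\'edat, A.~Dunlap and H.~Falconet. Tightness of Liouville first passage percolation for $\gamma\in(0,2)$. \emph{Publ. Math. IH\'ES} 132, 2020.
\bibitem[DF20]{DF} J.~Dub\'edat and H.~Falconet. Liouville metric of star-scale invariant fields: tails and Weyl scaling. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem[Div26]{Div} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
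\bibitem[DW24]{DW} J.~Ding and J.~Wang. Tightness for random walks driven by the two-dimensional Gaussian free field at high temperature. arXiv:2409.18492.
\bibitem[Dyk71]{Dyk} A.~M.~Dykhne. Conductivity of a two-dimensional two-phase system. \emph{Sov. Phys. JETP} 32, 1971.
\bibitem[Fef83]{Fef} C.~L.~Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.} 9, 1983.
\bibitem[GBY20]{GBY} S.~Ghosh, K.~Balasubramanian and X.~Yang. Fractal Gaussian Networks: A sparse random graph model based on Gaussian Multiplicative Chaos. arXiv:2008.03038.
\bibitem[GGHS20]{GGHS} N.~Garc\'ia~Trillos, M.~Gerlach, M.~Hein and D.~Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.
\bibitem[Kel64]{Kel} J.~B.~Keller. A theorem on the conductivity of a composite medium. \emph{J. Math. Phys.} 5, 1964.
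\bibitem[LP17]{LP} D.~A.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.
\bibitem[RV14]{RV} R.~Rhodes and V.~Vargas. Gaussian multiplicative chaos and applications: a review. \emph{Probab. Surv.} 11, 2014.
\bibitem[SS11]{SS} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[Tro12]{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[vBE65]{vBE} B.~von~Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\end{thebibliography}
\end{document}
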